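# Queueing Effects in the Long-run Distribution of Gradient-based Learning in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine the small-step long-run distribution of the *stochastic projected gradient* (SPG) algorithm in every monotone quadratic game with polyhedral action sets. This class contains all finite two-player zero-sum games and all zero-sum polymatrix games. The noise must be nondegenerate, but it need not have a density. As the step-size tends to zero, all invariant measures converge to one law, which has a positive density on an explicit convex set. The same law is the limit in distribution of the last iterate under the no-regret schedule $1/\sqrt n$. Its form depends on the actions that are *not* used at equilibrium: their probabilities vanish, but after rescaling they behave as queues, and the mean queue lengths exert a leading-order force on the other actions. Consequently, no finite number of moments of the noise determines the limit. There are zero-sum games in which Gaussian noise confines play to an arbitrarily small neighborhood of equilibrium, while another noise with the same first $m$ moments leaves it cycling.**

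## I. Introduction

A basic model of learning in games has every player follow a noisy payoff gradient and project back to their action set:

$$X_{n+1}=\Pi(X_n+\gamma_nV_n).\tag{SPG}$$

Lotidis, Mertikopoulos, Bambos and Blanchet [1] studied this recursion with a constant step-size in *strongly* monotone games. Without assuming that the noise has a density, they proved convergence to an invariant measure concentrated near the Nash equilibrium.

Finite zero-sum games are monotone but not strongly monotone, and learning in them tends to cycle [3], [4]. For regularized learning in such games, noise is known to push play away from an interior equilibrium [2], [5], [6]. The merely monotone case is left for future work in [2, Remark 7]. Moreover, equilibria often leave some actions unused, in which case the projection acts on a positive fraction of the iterations. This leads to the question:

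*What is the long-run distribution of (SPG) in a zero-sum game, and which features of the game and of the noise determine it?*

The answer involves the unused actions. Noise keeps lifting their probabilities and the projection keeps resetting them, so they behave as queues of size $O(\gamma)$. These queues move the other players by $O(\gamma^2)$ per iteration. Under strong monotonicity this is a lower-order effect. In a zero-sum game, however, play moves from one cycle to another at exactly this rate, and the queues affect the limit.

***Our contributions and related work:*** We prove three results.

1. In every monotone quadratic game on a polytope, the law of play approaches a single measure $\mu_0$ after order $\gamma^{-2}$ iterations (Theorem 1). We identify $\mu_0$ without assuming that the equilibrium is unique, interior or strictly complementary. The theorem also gives the last-iterate limit law of online gradient descent [7] with sampled actions, in every matrix game with a unique equilibrium.
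2. For isotropic additive noise and orthogonal constraints, $\mu_0$ has a closed form (Theorem 2).
3. Noise on strictly dominated actions can suppress cycling and select any prescribed equilibrium. Whether it does so cannot be read from finitely many moments (Theorem 3). Thus a diffusion model built from the mean and covariance of the feedback cannot in general give the correct long-run distribution, even as $\gamma\to0$.

Stationary laws of constant step-size methods have been studied extensively near isolated solutions of unconstrained problems [8]–[12]. Motion on the time scale $\gamma^{-2}$ appears in stochastic averaging [13] and in the study of SGD along manifolds of minimizers [14], [15]. In those limits the noise enters through its covariance.

Our proofs borrow several ideas. The isometry argument in Lemma 1 goes back to Dafermos and Slemrod [16]. Averaging by occupation measures is due to Kurtz [17], and Hunt and Kurtz [18] applied it to a fast boundary process in loss networks. We also use the generalized couplings of [19] and the mirror couplings of [20], [21].

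***Paper outline:*** Section II describes the geometry of the game. Section III introduces the feedback model and the queue. Section IV contains the main results and their proofs, and Section V works out two examples.

## II. Preliminaries

Throughout, $|\cdot|$ is the Euclidean norm, $P_H$ is the orthogonal projection onto a subspace $H$, and $\mathcal W_1$ is the Wasserstein-1 distance. Constants $c,C>0$ may change from line to line and never depend on the step-sizes.

***Monotone quadratic games:*** Each of finitely many players chooses $x_i$ in a polytope $\mathcal X_i$ and receives $u_i(x)$. Write $\mathcal X=\prod_i\mathcal X_i$ and $v=(\nabla_{x_i}u_i)_i$. The game is *monotone quadratic* if

$$v(x)=b-Mx,\qquad M+M^\top\succeq0.\tag{1}$$

We work in the affine hull of $\mathcal X$ and discard gradient components orthogonal to it. This does not change (SPG), and it makes $\mathcal X\subset\mathbb R^d$ full-dimensional. For two-player and polymatrix zero-sum games, $M$ is then skew-symmetric.

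The set $\mathcal X^*$ of Nash equilibria is nonempty and convex. *We place the origin in its relative interior.* In particular, $\langle b,x\rangle\le0$ on $\mathcal X$.

***Faces and cones:*** Write $\mathcal X=\{x:\langle a_l,x\rangle\le c_l\text{ for all }l\}$, with one inequality per facet. Let

$$F=\{x\in\mathcal X:\langle b,x\rangle=0\},\qquad H=(\operatorname{span}F)^\perp,$$

and let $G\subset F$ be the smallest face containing the origin. Call a constraint *strong* if it is tight on all of $F$. In a matrix game, the strong constraints correspond to the actions used in no equilibrium. Define

$$N=\operatorname{cone}\{a_l:l\text{ strong}\},\qquad T=\{w\in H:\langle a_l,w\rangle\le0\text{ for all strong }l\}.$$

These are mutually polar cones in $H$, and $P_H\mathcal X\subset T$. Since $b$ exposes $F$, it lies in the interior of $N$ relative to $H$. Uniformly for $\nu$ in a compact subset of this interior,

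$$\langle\nu,w\rangle\le-c|w|\quad\text{for all }w\in T.\tag{2}$$

***The core:*** Let $E$ be the largest subspace of $\operatorname{span}G\cap\ker(M+M^\top)$ that is invariant under $(I-P_H)M$. On $E$, set

$$J=-(I-P_H)M,\qquad B=-P_HM,\qquad\nu(x)=b+Bx.$$

Since $M^\top=-M$ on $E$, the map $J:E\to E$ is skew-symmetric, and

$$v(x)=Jx+\nu(x)\ \ (x\in E),\qquad P_Ev(x)=JP_Ex-B^\top P_Hx\ \ (x\in\mathbb R^d).\tag{3}$$

Let $\mathbb T$ be the closure of $\{e^{tJ}:t\in\mathbb R\}$. It is a torus, and we write $dg$ for its Haar probability measure. The *core* of the game is

$$K=\{x\in E:\ gx\in\mathcal X\text{ and }\nu(gx)\in N\text{ for all }g\in\mathbb T\}.\tag{4}$$

It is compact, convex and $\mathbb T$-invariant, and it contains a neighborhood of $0$ in $E$. Its interior $K^\circ$ and boundary $\partial K$ are taken in $E$. Every $x\in K^\circ$ is a proper convex combination of $0$ and a point of $K$. Hence $x\in\operatorname{ri}G$ and $\nu(x)\in\operatorname{int}N$.

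The inclusion $\dot x\in v(x)-N_{\mathcal X}(x)$, where $N_{\mathcal X}$ is the normal cone, generates a continuous nonexpansive semigroup $\Phi_t$ on $\mathcal X$ [22]. As the step-sizes tend to zero, noiseless (SPG) converges to it, uniformly over initial points and bounded time intervals [23].

**Lemma 1.** *We have $\sup_{x\in\mathcal X}\operatorname{dist}(\Phi_tx,K)\to0$ as $t\to\infty$. Moreover, $\Phi_t=e^{tJ}$ on $K$, and $\mathcal X^*=K\cap\ker J$.*

*Proof.* Let $K'=\bigcap_t\Phi_t(\mathcal X)$. By compactness, $K'$ attracts $\mathcal X$ uniformly and $\Phi_tK'=K'$. A nonexpansive surjection of a compact metric space is an isometry. So, for $x,y\in K'$, nonexpansiveness forces $\Phi_t$ to map $[x,y]$ affinely onto $[\Phi_tx,\Phi_ty]$. The union of these segments is mapped onto itself, so it lies in $K'$. Thus $K'$ is convex, and $\Phi_t=e^{tJ'}$ on $K'$ for a skew-symmetric map $J'$ of $E'=\operatorname{span}K'$.

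Equilibria are the fixed points of $\Phi$, so $\mathcal X^*\subset K'$. Averaging an orbit in $\operatorname{ri}K'$ gives an equilibrium in $\operatorname{ri}K'$. Since $0\in\operatorname{ri}\mathcal X^*$, it follows that $0\in\operatorname{ri}K'$, and hence $\operatorname{ri}K'\subset\operatorname{ri}G$.

On $\operatorname{ri}K'$, the affine map $v(x)-J'x$ takes values in $N_{\mathcal X}(0)$. Its value $b$ at the origin lies in the face $N$ of this cone, so all its values lie in $N$. Therefore $J'=-(I-P_H)M$ on $E'$. Skew-symmetry and (1) give $E'\subset\ker(M+M^\top)$. Hence $E'\subset E$ and $K'\subset K$. Conversely, (3) and (4) show that $e^{tJ}x$ solves the inclusion for every $x\in K$. ■

## III. Learning Dynamics

The feedback in (SPG) is $V_n=V(X_n,\omega_n)$, where the seeds $\omega_n$ are i.i.d. and independent of $X_0$. We write $U_n=V_n-v(X_n)$, $\mathcal F_n=\sigma(X_0,\omega_0,\dots,\omega_{n-1})$, and $S(x)$ for the covariance matrix of $V(x,\omega)$. Its average along the cycles is

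$$\Sigma(x)=\int_{\mathbb T}g^{-1}P_ES(gx)\,g\,dg,\qquad x\in K,$$

regarded as an operator on $E$. The following assumptions hold throughout.

***Assumption 1:*** The game is monotone quadratic.

***Assumption 2:*** For all $x,y\in\mathcal X$:

- (i) $\mathbb E\,V(x,\omega)=v(x)$ and $\mathbb E|V(x,\omega)|^4\le C$;
- (ii) $\mathbb E|V(x,\omega)-V(y,\omega)|^2\le C|x-y|$ and $|S(x)-S(y)|\le C|x-y|$.

***Assumption 3:*** Either $S\succ0$ on $K$, or $\mathcal X$ is a simple polytope and $\Sigma\succ0$ on $K$.

Condition (ii) is weaker than the mean-square Lipschitz condition of [1], and it allows feedback from sampled actions. Products of simplices are simple. In both cases of Assumption 3, we have $\Sigma\succ0$ on $K$.

***The boundary queue:*** For a fixed $x\in K^\circ$, consider the Markov chain on $T$ given by

$$W_{n+1}=\Pi_T\big(W_n+P_HV(x,\omega_n)\big).\tag{5}$$

When $T$ is a half-line, this is Lindley's recursion for the waiting time in a single-server queue.

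**Lemma 2.** *The chain (5) has a unique invariant law $\pi_x$, whose mean $w(x)$ is continuous on $K^\circ$. The vector field*

$$f(x)=\tfrac12J^\top Jx-\int_{\mathbb T}g^{-1}B^\top w(gx)\,dg\tag{6}$$

*satisfies, for all $x,y\in K^\circ$ and $u\in K$,*

$$\langle f(x)-f(y),x-y\rangle\le C|x-y|,\qquad\langle f(x),x-u\rangle\le C.\tag{7}$$

*Proof.* The increments in (5) have mean $\nu(x)$. By (2),

$$\mathbb E[|W_1|^3\mid W_0]\le|W_0|^3-c|W_0|^2+C,$$

locally uniformly in $x$. The chain is Feller, so invariant laws exist, and all have second moment at most $C/c$ [24, Chs. 12, 14].

Given two invariant laws, run two copies $W,W'$ from them with the same seeds. Time averaging yields a stationary coupling. The norm of $\Delta_n=W_n-W_n'$ is nonincreasing and stationary, hence constant. Firm nonexpansiveness of $\Pi_T$ then shows that $\Delta_n\equiv\Delta$, and that both projections subtract the same vector $\zeta_n=\sum_l\lambda_{l,n}a_l\in N$. Whenever $\lambda_{l,n}>0$, complementarity makes $a_l$ orthogonal to $W_{n+1}$ and $W'_{n+1}$, and hence to $\Delta$.

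Given the initial pair, $\langle\Delta,W_n\rangle$ is therefore an unreflected random walk. If $S(x)\succ0$, stationarity forces $\Delta=0$. If instead $\mathcal X$ is simple, the strong normals form a basis of $H$ in which $\nu(x)$ has positive coordinates. Since $n^{-1}\sum_{k<n}\zeta_k\to\nu(x)$ in probability, every strong normal is used at some time, and again $\Delta=0$. This proves uniqueness. Continuity of $w$ follows from uniqueness, the moment bound and Assumption 2(ii).

A stationary coupling of the chains at $x$ and $y$, again with the same seeds, gives

$$0=\mathbb E|\Delta_1|^2-\mathbb E|\Delta_0|^2\le2\langle w(x)-w(y),B(x-y)\rangle+C|x-y|.$$

Stationarity of $|W_n|^2$ likewise gives $-2\langle w(x),\nu(x)\rangle\le\mathbb E|V(x,\omega)|^2$. Since $w(x)\in T$ and $\nu(u)\in N$,

$$-\langle B^\top w(x),x-u\rangle=\langle w(x),\nu(u)-\nu(x)\rangle\le C.$$

Averaging these inequalities over $\mathbb T$ proves (7). ■

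***The effective equation:*** The first term of (6) is the outward error of an Euler step along a rotation. The second is the force exerted by the queue, and it may be unbounded near $\partial K$. We will show that, once the rotation is removed, play follows

$$dY_t=f(Y_t)\,dt+\Sigma(Y_t)^{1/2}d\beta_t-d\Lambda_t,\tag{8}$$

where $\beta$ is a Brownian motion in $E$. A *solution* is a continuous $K$-valued weak solution with the following properties:

- it spends zero Lebesgue time on $\partial K$, and $\int_0^t|f(Y_s)|ds<\infty$;
- $\Lambda$ is continuous and of finite variation, and $\langle Y_t-u,d\Lambda_t\rangle\ge0$ for all $u\in K$.

Since $K$ contains a ball about $0$, we have $c|f(x)|\le C-\langle f(x),x\rangle$ by (7), and $c\,d|\Lambda|\le\langle Y,d\Lambda\rangle$. Itô's formula for $|Y|^2$ then shows that every solution satisfies

$$\mathbb E\int_0^t|f(Y_s)|\,ds+\mathbb E|\Lambda|_t\le C(1+t).\tag{9}$$

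## IV. Analysis and Main Results

### A. Convergence to the long-run distribution

For a constant step-size, (SPG) is a Feller chain on a compact set, so it has at least one invariant measure, as in [1]. Let $P_x^{(n)}$ denote the law of $X_n$ given $X_0=x$.

**Theorem 1.** *Equation (8) has a unique stationary law $\mu_0$. This law is $\mathbb T$-invariant, gives no mass to $\partial K$, and has a continuous positive density on $K^\circ$. Moreover:*

*(a) For a constant step-size $\gamma$,*

$$\sup_{x\in\mathcal X}\mathcal W_1(P_x^{(n)},\mu_0)\le Ce^{-c\gamma^2n}+\epsilon(\gamma)\quad\text{for all }n,$$

*where $\epsilon(\gamma)\to0$ as $\gamma\to0$.*

*(b) If $X^\gamma$ has any invariant law of (SPG) with step-size $\gamma$, then $(X^\gamma,P_HX^\gamma/\gamma)$ converges in law to $\mu_0(dx)\,\pi_x(dw)$ as $\gamma\to0$.*

*(c) If $\gamma_n\to0$, $\gamma_{n+1}^{-1}-\gamma_n^{-1}\to0$ and $\sum_n\gamma_n^2=\infty$, then $X_n$ converges in law to $\mu_0$ from every initial point. This includes $\gamma_n\propto(n+1)^{-p}$ for $0<p\le1/2$.*

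By Lemma 1, $\mu_0(\mathcal X^*)$ equals $1$ if $J=0$ and $0$ otherwise. The time scale in (a) is optimal unless $K$ is a point, because $\mathbb E|X_n|^2\le C\gamma^2n$ when $X_0=0$.

The proof rests on two propositions. For a schedule with $\sum\gamma_n^2=\infty$, define its *mesh* as $\sup_n(\gamma_n+|\gamma_{n+1}^{-1}-\gamma_n^{-1}|)$, and put

$$\theta_n=\sum_{k<n}\gamma_k,\quad t_n=\sum_{k<n}\gamma_k^2,\quad g_n=e^{\theta_nJ},\quad Y_n=g_n^{-1}P_EX_n,\quad W_n=\frac{P_HX_n}{\gamma_n}.$$

We regard $Y_n$ as a piecewise constant process in the time $t_n$. The fast variables are recorded in the random measure $\Gamma=\sum_n\gamma_n^2\,\delta_{(t_n,g_n,W_n)}$.

**Proposition 1.** *Suppose that the mesh tends to zero and that $X_0$ converges in law to a $K$-valued variable. On every bounded interval of the time $t_n$, we have $\max_n\operatorname{dist}(X_n,K)\to0$ in probability, and $(Y,\Gamma)$ is tight. In every limit point, $Y$ solves (8) and $\Gamma=dt\,dg\,\pi_{gY_t}(dw)$.*

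*Proof.* Sums run over $t_n\le\bar t$ for a fixed $\bar t$, and $o(1)$ refers to vanishing mesh. Note that $\sum|\gamma_{n+1}-\gamma_n|=o(1)$. The fourth moment bound gives $\max_n\gamma_n|V_n|\to0$ in probability.

*Step 1: Play stays near the core.* For $y\in K$ and $y'=e^{\gamma J}y$, we have $y'=\Pi(y'+\gamma\nu(y'))=\Pi(y+\gamma v(y)+O(\gamma^2))$. Nonexpansiveness and monotonicity therefore give

$$|X_{n+1}-e^{\gamma_nJ}y|^2\le|X_n-y|^2+2\gamma_n\langle U_n,X_n-y\rangle+C\gamma_n^2(1+|U_n|^2).\tag{10}$$

Let $D_n=\operatorname{dist}(X_n,K)$. Taking $y$ nearest to $X_n$ yields

$$\mathbb E[D_{n+1}^2\mid\mathcal F_n]\le D_n^2+C\gamma_n^2,\qquad\mathbb E[D_{n+1}^4\mid\mathcal F_n]\le D_n^4+C\gamma_n^2D_n^2+C\gamma_n^4.\tag{11}$$

By monotonicity, the mean-square distance between $X_n$ and the noiseless scheme restarted from $X_m$ is at most $C(t_n-t_m)$. This is $o(1)$ when $\theta_n-\theta_m$ is bounded. Lemma 1 thus implies

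$$\mathbb E D_n^2\to0\quad\text{as the mesh tends to }0\text{ and }\theta_n\to\infty,\tag{12}$$

uniformly over all initial laws on $\mathcal X$. For bounded $\theta_n$, use the first part of (11) and the hypothesis on $X_0$. Hence $\sup_n\mathbb E D_n^2\to0$. The second part of (11) and the supermartingale maximal inequality give $\max_nD_n\to0$ in probability.

*Step 2: Tightness and averaging.* Apply (10) along the orbit of the point of $K$ nearest to $X_m$. For stopping times $m\le n$ with $t_n-t_m\le s$, this gives $\mathbb E|Y_n-Y_m|^2\le Cs+o(1)$. By Aldous' criterion $Y$ is tight. Its jumps vanish, so its limits are continuous. The same holds for the martingale

$$Z_n=\sum_{k<n}\gamma_kg_{k+1}^{-1}P_EU_k.$$

By (1) and (2), $\langle v(x),x\rangle\le-c|P_Hx|$ on $\mathcal X$. Expanding $|X_{n+1}|^2$ and summing gives $\mathbb E\sum\gamma_n^2|W_n|\le C$, so $\Gamma$ is tight. We pass to a subsequence along which $(Y,Z,\Gamma)$ converges, almost surely by Skorokhod representation.

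On windows of bounded $\theta$-length, the step-sizes are constant up to a factor $1+o(1)$. The flow $e^{\theta J}$ equidistributes in $\mathbb T$, so the $(t,g)$-marginal of the limit $\Gamma$ is $dt\,dg$. Consequently, the limit $Z$ is a martingale with bracket $\int\Sigma(Y_t)\,dt$.

Write $X_{n+1}=X_n+\gamma_nV_n-\sum_l\lambda_{l,n}a_l$ with nonnegative complementary multipliers. Let $\lambda_n$ be the sum of the multipliers of the constraints that are not strong. These constraints are slack at a fixed $u\in\operatorname{ri}F$, so

$$|X_{n+1}-u|^2\le|X_n+\gamma_nV_n-u|^2-c\lambda_n.$$

Multiplying by $\gamma_n$ and summing by parts gives

$$c\,\mathbb E\sum\gamma_n\lambda_n\le2\,\mathbb E\sum\gamma_n^2\langle v(X_n),X_n-u\rangle+o(1).$$

On $K$ we have $\langle v(x),x-u\rangle=-\langle Jx,u\rangle$, which averages to zero over each $\mathbb T$-orbit. Hence $\mathbb E\sum\gamma_n\lambda_n\to0$.

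The strong part of the normal vector lies in $N$ and is orthogonal to $P_HX_{n+1}\in T$. Moreau's decomposition therefore gives

$$W_{n+1}=\Pi_T(W_n+P_HV_n)+e_n,\qquad|e_n|\le C\lambda_n/\gamma_n+o(1),$$

so that $\mathbb E\sum\gamma_n^2|e_n|\to0$.

Let $\phi$ be smooth on $[0,\bar t\,]\times\mathbb T$, and let $h$ be bounded and Lipschitz on $T$. Summation by parts shows that

$$\sum\gamma_n^2\,\phi(t_n,g_n)\,[h(W_{n+1})-h(W_n)]\to0.$$

Let $Q_x$ be the kernel of (5), which makes sense for all $x\in\mathcal X$ and is weakly continuous. We may replace $h(W_{n+1})$ by $Q_{X_n}h(W_n)$. The error consists of the terms $e_n$ and a martingale of variance $O(\sum\gamma_n^4)$. In the limit, $\int\phi\,(Q_{gY_t}h-h)\,d\Gamma=0$. By Lemma 2,

$$\Gamma=dt\,dg\,\pi_{gY_t}(dw)\quad\text{on }\{t:Y_t\in K^\circ\}.\tag{13}$$

*Step 3: The drift in the interior.* To use (13) for the mean of the queue, we need uniform integrability. Fix $\alpha\in(0,1)$ and let $K_\alpha=(1-\alpha)K$. Choose $\eta>0$ so that all constraints slack at the origin remain slack within distance $2\eta$ of $K_\alpha$.

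Suppose $X=x+z\in\mathcal X$ with $x\in K_\alpha$, $z\perp E$ and $|z|\le\eta$. Let $\bar X$ be the projection of $X$ onto $\operatorname{cone}F$. This cone is invariant under translation by $E$. Hence $X-\bar X\perp E$ and $|\bar X-x|\le\eta$, and in particular $\bar X\in\mathcal X$. The cone is also the intersection of $H^\perp$ with the tangent cone of $\mathcal X$ at $0$. Hoffman's error bound for linear systems [25] thus gives $|X-\bar X|\le C|P_HX|$. After decreasing $\eta$, (2) and (3) yield

$$\langle v(X),X-\bar X\rangle=\langle\nu(x),P_HX\rangle-\langle Mz,X-\bar X\rangle\le-c|X-\bar X|.$$

Put $\delta_n=\operatorname{dist}(X_n,\operatorname{cone}F)\le D_n$ and $\rho_n=\delta_n/\gamma_n\ge|W_n|$. For $r\ge0$, the function $u\mapsto(|u|-r)_+^2$ has a 2-Lipschitz gradient and vanishes on the ball of radius $r$. So, whenever $X_n$ is as above,

$$\mathbb E[(\delta_{n+1}-r\gamma_n)_+^2\mid\mathcal F_n]\le(\delta_n-r\gamma_n)_+^2-c\gamma_n^2(\rho_n-r)_++\gamma_n^2\,\mathbb E\big[|V_n|^2\mathbb 1_{\{\rho_n+|V_n|>r\}}\mid\mathcal F_n\big].$$

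Let $\sum'$ denote summation from a fixed time $s$ until $X_n$ first fails to be of this form. Taking $r=0$ gives $\mathbb E\sum'\gamma_n^2\rho_n\le C$. For $r\ge1$, the last conditional expectation is at most $C(1+\rho_n)/r$. Hence

$$\mathbb E\,{\sum}'\gamma_n^2(|W_n|-r)_+\le C/r+o(1).\tag{14}$$

Along the same stretch, with probability $1-o(1)$, the projection involves only constraints tight at the origin. Their normals are orthogonal to $E$. By (3) and the expansion $e^{-\gamma J}(I+\gamma J)=I+\frac12\gamma^2J^\top J+O(\gamma^3)$,

$$Y_{n+1}-Y_n=\gamma_n^2\big(\tfrac12J^\top JY_n-g_n^{-1}B^\top W_n\big)+Z_{n+1}-Z_n+O\big(\gamma_n^3(1+|W_n|)\big).$$

Let $R=Y-Y_0-Z$ in the limit. Applying (13) and (14) for all rational $s$ and $\alpha$, we obtain

$$dR_t=f(Y_t)\,dt\quad\text{on }\{t:Y_t\in K^\circ\}.\tag{15}$$

*Step 4: The boundary.* Fix $u\in K$ and sum (10) with $y=g_nu$. The martingale term differs from $2\sum\langle Y_n-u,Z_{n+1}-Z_n\rangle$ by $o(1)$ in $L^2$. These sums converge to the corresponding stochastic integral, since the integrators are martingales bounded in $L^2$ [26]. Therefore

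$$|Y_t-u|^2-2\int_0^t\langle Y_s-u,dZ_s\rangle-Ct$$

is nonincreasing. Subtracting the same process for $u=0$ shows that $\langle u,R\rangle$ has finite variation. Hence so does $R$, and Itô's formula gives

$$\langle Y_t-u,dR_t\rangle\le C\,dt\quad\text{for all }u\in K.\tag{16}$$

We next show that $Y$ spends no time on $\partial K$. Let $p$ be a smooth convex function within $\varepsilon$ of the Minkowski functional of $K$, obtained by mollification. Then $|\nabla p|\le C$ everywhere, and $|\nabla p|\ge c$ on $\partial K$ by convexity. Let $\phi$ be smooth and convex, with $0\le\phi'\le3$ and $\phi''\ge1/\varepsilon$ on $[1-\varepsilon,1+\varepsilon]$. Itô's formula for $\phi(p(Y))$ gives

$$\frac c\varepsilon\int_0^t\mathbb 1_{\partial K}(Y_s)\,ds\le C(1+|R|_t)+\text{a martingale of variance at most }Ct.$$

Letting $\varepsilon\to0$ proves the claim.

The process $\Lambda=-\int\mathbb 1_{\partial K}(Y)\,dR$ is thus singular with respect to $dt$. So (16) implies $\langle Y-u,d\Lambda\rangle\ge0$. Together with (13) and (15), this completes the proof. ■

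Proposition 1 shows in particular that (8) has solutions. Their uniqueness needs an argument, since $f$ may be singular and (7) is weaker than a one-sided Lipschitz bound.

Fix a smooth probability density $\chi$ supported in $K^\circ$, and let

$$f^\varepsilon(y)=\int f\big((1-\varepsilon)y+\varepsilon u\big)\chi(u)\,du,\qquad0<\varepsilon<\tfrac12.$$

This field is smooth on $K$. Reflected equations with Lipschitz coefficients in a convex domain have unique strong solutions [27]. We write $Y^\varepsilon$ for the solution of (8) with $f^\varepsilon$ in place of $f$.

**Proposition 2.** *Every solution $Y$ of (8) is the limit in law of the processes $Y^\varepsilon$ with the same initial law. The invariant laws $\mu^\varepsilon$ of $Y^\varepsilon$ converge to a stationary law $\mu_0$ of (8), and every solution satisfies*

$$\mathcal W_1(\operatorname{law}Y_t,\mu_0)\le Ce^{-ct}.\tag{17}$$

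*Proof.* Fix $\alpha\in(0,1)$ and put $h_\alpha(x)=\alpha+C\,\mathbb 1\{x\notin K_\alpha\}$. By (7) and uniform continuity of $f$ near $K_\alpha$,

$$\langle f(x)-f(y'),x-y'\rangle\le h_\alpha(x)|x-y'|+C_\alpha|x-y'|^2\qquad(x,y'\in K^\circ).$$

Take $y'=(1-\varepsilon)y+\varepsilon u$ with $y\in K$. The second part of (7) gives

$$\langle f(y'),y-y'\rangle=\tfrac\varepsilon{1-\varepsilon}\langle f(y'),y'-u\rangle\le C\varepsilon.$$

Combining the two bounds and integrating against $\chi$, we get

$$\langle f(x)-f^\varepsilon(y),x-y\rangle\le h_\alpha(x)|x-y|+C_\alpha\big(|x-y|^2+\varepsilon+\varepsilon|f(x)|\big).\tag{18}$$

Given a solution $Y$, let $\tilde Y$ solve the equation of $Y^\varepsilon$ with the same initial point and Brownian motion, and with the additional drift

$$h_\alpha(Y_t)\,\frac{Y_t-\tilde Y_t}{\max\{|Y_t-\tilde Y_t|,\varepsilon\}}.$$

In Itô's formula for $|Y-\tilde Y|^2$, this drift cancels the first term of (18) up to $O(\varepsilon)$. The reflection terms are nonpositive, and $\Sigma^{1/2}$ is Lipschitz. By (9) and the supermartingale maximal inequality, $\sup_{s\le t}|Y_s-\tilde Y_s|\to0$ in probability as $\varepsilon\to0$.

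By Girsanov's theorem and Pinsker's inequality, the squared total variation distance between the laws of $\tilde Y$ and $Y^\varepsilon$ on $[0,t]$ is at most $C\,\mathbb E\int_0^th_\alpha(Y_s)^2ds$. This bound does not depend on $\varepsilon$. It tends to zero with $\alpha$, because $Y$ spends no time on $\partial K$. Hence $Y^\varepsilon\Rightarrow Y$.

Next, write $\Sigma=s^2I+\tilde\Sigma$ with $s>0$ and $\tilde\Sigma\succ0$. Couple two copies of $Y^\varepsilon$ by mirror coupling in the first noise component and synchronously in the second [20], [21]. The field $f^\varepsilon$ inherits the first bound in (7), and $K$ is convex. Until the copies meet, their distance $r_t$ therefore satisfies

$$dr_t\le C\,dt+dm_t,\qquad d\langle m\rangle_t\ge4s^2dt,$$

for a martingale $m$. For a large constant $k$, the function $\phi(r)=1-e^{-kr}$ satisfies $C\phi'+2s^2\phi''\le-c\phi$ on $[0,\operatorname{diam}K]$. Thus the semigroup of $Y^\varepsilon$ contracts $\mathcal W_1$ by a factor $Ce^{-ct}$, uniformly in $\varepsilon$.

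In particular, $\mathcal W_1(\operatorname{law}Y_t^\varepsilon,\mu^\varepsilon)\le Ce^{-ct}$. Since $Y^\varepsilon_t$ converges in law for every $t$, the measures $\mu^\varepsilon$ are Cauchy, and their limit $\mu_0$ satisfies (17). If $Y^\varepsilon_0\sim\mu_0$, then $\mathcal W_1(\operatorname{law}Y_t^\varepsilon,\mu^\varepsilon)\le C\mathcal W_1(\mu_0,\mu^\varepsilon)\to0$. So $\mu_0$ is stationary. ■

*Proof of Theorem 1.* Uniqueness of $\mu_0$ follows from (17). If $Y$ solves (8), so does $gY$ for each $g\in\mathbb T$. Hence $\mu_0$ is $\mathbb T$-invariant. Solutions spend no time on $\partial K$, so $\mu_0(\partial K)=0$.

On the connected open set $K^\circ$, the measure $\mu_0$ solves a stationary Fokker–Planck equation with locally bounded drift and Lipschitz, positive definite diffusion matrix. Every nonzero nonnegative solution of such an equation has a continuous positive density [28].

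Fix $t>0$. Consider any sequence of schedules with vanishing mesh, any initial points, and any indices $n$ with $t_n\ge t+1$. Let $m$ be the last index with $t_n-t_m\ge t$. Then $\theta_m\to\infty$, so by (12) all limit laws of $X_m$ are supported on $K$. Apply Proposition 1 to the process restarted at $m$, and then use (17) and the $\mathbb T$-invariance of $\mu_0$. This gives

$$\limsup\ \mathcal W_1(\operatorname{law}X_n,\mu_0)\le Ce^{-ct}.$$

Since $t$ is arbitrary and $\mathcal X$ is bounded, (a) follows. The tails of a schedule as in (c) have vanishing mesh, so (c) follows too.

Finally, (a) implies that $X^\gamma\Rightarrow\mu_0$ in (b). For a stationary run, the law of $(X_0,W_0)$ equals the expected empirical law of $(X_n,W_n)$ over $t_n\le1$. By Proposition 1, this converges to $\mu_0(dx)\pi_x(dw)$. ■

### B. The effect of unused actions

When the strong normals are orthogonal, the coordinates of the queue are one-dimensional queues. This is the case if $\mathcal X$ is a box, or in a matrix game where each player has at most one unused action.

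For a centered random variable $\xi$ with finite fourth moment and independent copies $\xi_1,\xi_2,\dots$, define

$$\psi_\xi(\kappa)=\sum_{n\ge1}\frac1{2n^2}\,\mathbb E\big[(\xi_1+\dots+\xi_n-n\kappa)_+^2\big],\qquad\kappa>0.\tag{19}$$

The expectations are bounded in $n$, so $\psi_\xi$ is finite and convex.

**Theorem 2.** *Let $V(x,\omega)=v(x)+\xi(\omega)$, where $P_E\xi$ has covariance $s^2I$. Suppose that the inward unit normals $e_l$ of the strong constraints are pairwise orthogonal, and let $\kappa_l(x)=-\langle e_l,v(x)\rangle$. Then the density of $\mu_0$ on $K^\circ$ is proportional to*

$$\exp\Big(\frac{|Jx|^2}{2s^2}-\frac2{s^2}\sum_{l\text{ strong}}\int_{\mathbb T}\psi_{\langle e_l,\xi\rangle}\big(\kappa_l(gx)\big)\,dg\Big).\tag{20}$$

*Proof.* The $l$-th coordinate of (5) is Lindley's recursion with increments $\langle e_l,\xi\rangle-\kappa_l(x)$. By Spitzer's formula [29], the stationary mean of such a recursion is $\sum_nn^{-1}\mathbb E(\Xi_n)_+$, where $\Xi_n$ is the sum of $n$ increments. By (19), this equals $-\psi'_{\langle e_l,\xi\rangle}(\kappa_l(x))$.

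The gradient of $\kappa_l$ on $E$ is $-B^\top e_l$. Hence $f=-\nabla\Psi$, where $-2\Psi/s^2$ is the exponent in (20). It follows that $f^\varepsilon=-\nabla\Psi^\varepsilon$ with

$$\Psi^\varepsilon(y)=\frac1{1-\varepsilon}\int\Psi\big((1-\varepsilon)y+\varepsilon u\big)\chi(u)\,du.$$

Since $\Sigma=s^2I$, the law $\mu^\varepsilon$ has density proportional to $e^{-2\Psi^\varepsilon/s^2}$. The functions $\Psi^\varepsilon$ are uniformly bounded below and converge to $\Psi$ on $K^\circ$. Dominated convergence and Proposition 2 finish the proof. ■

The two terms in (20) compete. The first favors wide cycles. The second is concave and depends on the tails of the noise. The next result shows that it can be either dominant or absent while any given number of moments stays fixed.

**Theorem 3.** *Fix a game and feedback satisfying Assumptions 1–3, with limit law $\mu_0$. Let $x^*$ be any Nash equilibrium, $m\ge2$ an integer, and $\varepsilon>0$. One can add finitely many two-action players, each with a strictly dominant action and a zero-sum interaction with one original player, so that the following hold after identifying the new players' strategies with their dominant actions.*

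*(a) The set of equilibria and the core are unchanged.*

*(b) If the new players' gradients carry independent standard Gaussian noise, the new limit law $\mu_0'$ satisfies $\int|x-x^*|^2\,d\mu_0'\le\varepsilon$.*

*(c) If that noise is replaced by a suitable finitely supported noise with the same first $m$ moments, then $\mu_0'=\mu_0$.*

*Proof.* Gauss–Hermite quadrature provides a finitely supported variable $\xi'$ whose first $m$ moments are those of a standard Gaussian $\xi$. Fix $r>\operatorname{diam}\mathcal X+\max|\xi'|$. Use orthonormal coordinates on $\mathbb R^d$, each belonging to one player, and write $z=x-x^*$.

For each coordinate $j$ and each sign, add $q$ players. Such a player picks $y\in[0,1]$ and receives $-y(r\pm z_j)$, while the owner of coordinate $j$ receives the opposite amount. The original players keep their original noise. The added part of $M$ is skew-symmetric, and Assumptions 1–3 persist.

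The action $y=0$ is strictly dominant. The new faces are $F\times\{0\}$ and $G\times\{0\}$, so $E$, $J$, $K$ and $\Sigma$ are unchanged. This proves (a).

The cone $T$ is multiplied by an orthant. The original queue is therefore unaffected, and each new player contributes a one-dimensional queue. Under the noise $\xi'$, the increments of the new queues are strictly negative, so their stationary means vanish. Then $f$ is unchanged, which proves (c).

Under Gaussian noise, the computation in Theorem 2 shows that $-B^\top w(x)$ gains the projection onto $E$ of the vector with coordinates

$$-q\,\big[\psi_\xi'(r+z_j)-\psi_\xi'(r-z_j)\big].$$

Every term of (19) is convex, and the first has second derivative $\mathbb P(\xi>\kappa)\ge c$ on $(0,2r)$. So the inner product of this vector with $z\in E$ is at most $-cq|z|^2$. Since $\mathbb T$ fixes $x^*$, the bound survives averaging. Together with (7) for the original game, it shows that the new drift $\tilde f$ satisfies

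$$\langle\tilde f(x),x-x^*\rangle\le C-cq|x-x^*|^2,$$

with $c,C$ independent of $q$. Itô's formula in stationarity gives $\int|x-x^*|^2d\mu_0'\le C/q$. Taking $q$ large proves (b). ■

## V. Examples

***Matrix games with sampled actions:*** Consider a zero-sum game with payoff matrix $A$ and a unique equilibrium. At each stage both players draw an action from their mixed strategies. Each then updates using the payoff vector against the opponent's realized action. This is online gradient descent in self-play, and its noise is finitely supported.

By [30], both players use the same number $k$ of actions at equilibrium, and all other actions are strictly worse there. Thus $F=G$, and $E=\operatorname{span}F$ has dimension $2(k-1)$. By Lemma 1, $J$ is invertible. The core consists of the profiles on the equilibrium supports whose orbits keep all probabilities nonnegative and never make an unused action better than the unweighted average of the used ones.

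We check the assumptions. Sampling by inverse distribution functions gives Assumption 2, and $\mathcal X$ is simple. For $x\in K$, the $E$-component of the noise is $J(\hat x-x)$, where $\hat x$ is the sampled vertex of $F$. Its covariance is positive definite when $x\in\operatorname{ri}F$. The probability that $gx$ assigns to an equilibrium action is a nonnegative analytic function of $g\in\mathbb T$ with positive mean. So $gx\in\operatorname{ri}F$ for almost every $g$, and $\Sigma\succ0$ on $K$.

Theorem 1 therefore applies. With step-sizes proportional to $1/\sqrt n$, the mixed strategies converge in law to a distribution with a positive density on a $2(k-1)$-dimensional convex body. This distribution depends only on $A$.

***Matching pennies with a dominated row:*** Let

$$A=\begin{pmatrix}1&-1\\-1&1\\-2&-4\end{pmatrix},$$

and add i.i.d. centered noise of variance $1$ to each entry of the two payoff vectors. For mixed strategies $x$ and $y$, put $z_1=(x_1-x_2)/\sqrt2$ and $z_2=(y_1-y_2)/\sqrt2$. Then $Jz=(2z_2,-2z_1)$, and $K$ is the disk $|z|\le1/\sqrt2$.

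The only strong constraint has inward normal $e=(-1,-1,2)/\sqrt6$, and $\kappa(z)=\sqrt{2/3}\,(3-\sqrt2z_2)$. By Theorem 2, the limit density is proportional to

$$\exp\Big(2|z|^2-\frac1\pi\int_0^{2\pi}\psi_{\langle e,\xi\rangle}\big(\sqrt{2/3}\,(3-\sqrt2\,|z|\cos\theta)\big)\,d\theta\Big).$$

For $\pm1$ noise we have $\langle e,\xi\rangle\le4/\sqrt6\le\kappa(z)$ on $K$. The integral vanishes, and the density is proportional to $e^{2|z|^2}$, as if the third row were absent. For Gaussian noise $\psi$ is strictly convex, so the integral increases strictly with $|z|$. The dominated row then draws play toward the equilibrium, although its own probability tends to zero.

## VI. Concluding remarks

In monotone quadratic games on polytopes, the small-step long-run distribution of (SPG) is determined by three effects: averaged noise, the outward error of the Euler step, and the force exerted by queues at the active constraints. The last effect is invisible to the mean dynamics and is not determined by finitely many moments of the noise.

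Three questions remain open. Theorem 1 shows that all invariant measures share one limit, but it does not establish uniqueness at a fixed step-size. It gives no rate for $\epsilon(\gamma)$. Finally, nonlinear gradient fields and curved action sets may contribute further terms to (6), and they are not covered here.
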